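# An order barrier for global minimizers in Runge–Kutta discretization of cubic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stage equations of an implicit Runge–Kutta scheme may have several solutions, and all of them are feasible in a discretized optimal control problem. We ask for which schemes the global optimal value nevertheless converges to that of the continuous-time problem. The question is answered for schemes with positive weights, and for unconstrained problems with a positive definite quadratic running cost and control-affine polynomial dynamics of degree at most three. With zero or coercive terminal costs, the values converge for all such problems if and only if the scheme or its adjoint is explicit. No scheme of order greater than four has this property. Under an additional rank condition on the control coefficient, the limit is identified for every scheme: it is the value of a problem in which the state may jump, at a fixed price per jump. For a smooth scalar problem with a unique solution, the Gauss–Legendre schemes of all orders are shown to converge to wrong values. For every collocation scheme with at least three stages, failure occurs even for systems with an additive control. It is also proved that the feasibility phase estimate of the inexact restoration method holds on all sublevel sets of the running cost precisely for explicit schemes.

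**Key words.** optimal control, Runge–Kutta discretization, global minimizer, spurious solution, order barrier, inexact restoration, van der Pol system

**AMS subject classifications.** 49M25, 49J45, 65K10, 65L06

## 1. Introduction

When an optimal control problem is discretized by a Runge–Kutta scheme, the stage equations become the constraints of a finite-dimensional optimization problem. An integrator selects the solution of these equations that lies near the current state. The optimization problem makes no such selection. Every solution is feasible, and a global minimizer uses whichever is cheapest. This leads to the question studied here.

*For which Runge–Kutta schemes does the global optimal value of the discretized problem converge to that of the continuous-time problem?*

The high-order convergence theory is local. Hager [6] assumes positive weights and a smooth solution satisfying a coercivity condition. He proves that the discretized problem has a nearby local minimizer, which converges at the order of the scheme for optimal control. Further order conditions are derived in [4], and control constraints are treated in [5]. Convergence in a global sense is obtained by Schwartz and Polak [15] for explicit schemes and bounded controls.

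Kaya [11] solves implicit discretizations by the inexact restoration (IR) method of Birgin and Martínez [3]. His key estimate [11, Lemma 2] concerns the feasibility phase, in which the controls are frozen. It bounds the distance to any more feasible trajectory by a multiple of the current constraint violation. The proof uses uniqueness of the stage vectors and is confined to a neighborhood of the solution. Our question concerns the feasible points outside that neighborhood. The test problem of [11] has cubic dynamics and a quadratic cost, and this combination turns out to be the borderline case.

Spurious solutions of integrators are well known. Humphries [10] shows that, for locally Lipschitz vector fields, spurious fixed points and period-two solutions may exist for arbitrarily small step size $h$, but become unbounded as $h\to0$. In optimal control, Harzer, De Schutter, and Diehl [9] study spurious local minimizers on a fixed mesh. Autran [1] finds such minimizers on coarse meshes in a harvesting problem, and proves that the global minimizers of that problem converge under refinement. Failures of collocation for constrained and singular problems are discussed in [14]. The failure found here persists as $h\to0$, in smooth unconstrained problems which satisfy the hypotheses of [6, 11]. The limiting value is too small, whereas in the Lavrentiev phenomenon [2] it is too large.

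The cause is a balance of scales. For cubic dynamics, spurious stage vectors have size $h^{-1/2}$. A bounded number of them contributes a bounded amount to a quadratic cost, although the vectors themselves diverge. We call the least cost $E$ of a round trip to this scale the *loop cost*. For positive weights, cubic control-affine dynamics, a positive definite quadratic running cost, and a zero or coercive terminal cost, we prove the following.

(i) Global minimizers converge, along subsequences, to solutions of the continuous-time problem whenever its optimal value is less than $E$ (Theorem 1).

(ii) If the leading part of the control coefficient has full row rank away from the origin, the discrete values converge to the value of a problem that allows arbitrary jumps at the price $E$ each (Theorem 2).

(iii) The values converge correctly for all problems in the class if and only if the scheme or its adjoint is explicit (Theorem 3). Such a scheme has order at most four (Corollary 2).

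Theorem 4 gives the classification for general nonnegative terminal costs, and determines when the estimate of [11] extends to sublevel sets of the running cost. Theorem 5 shows that collocation schemes with three or more stages can fail with all discrete controls equal to zero. We know of no earlier classification of this kind, nor of an earlier identification of the limit problem.

Two ideas are borrowed. The rescaling argument follows the concentration-compactness method for problems with a critical exponent [13, 16]. The bound of four on the order of explicit schemes with positive weights is classical; see Kraaijevanger [12].

Section 2 states the problem. Section 3 introduces the discretization and its loops. Section 4 contains the convergence results and the classification. Section 5 treats the van der Pol system, a scalar problem, and systems with an additive control.

## 2. Optimal control problem

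The problem is

$$
\text{(P)}\quad\begin{cases}\text{minimize}&\displaystyle \Phi(x(T))+\int_0^T f_0(x(t),u(t))\,dt\\[1mm] \text{subject to}&\dot x(t)=f(x(t),u(t)),\quad x(0)=x^0,\end{cases}
$$

where $x\in W^{1,2}(0,T;\mathbb R^n)$, $u\in L^2(0,T;\mathbb R^m)$, and
$$f_0(x,u)=\tfrac12\left(\|x\|^2+\|u\|^2\right)$$
with the Euclidean norm. Its infimum is denoted by $V$. We call (P) a *cubic problem* if the following hold.

**(A1)** $f(x,u)=g(x)+G(x)u$, where $g$ and $G$ are polynomial, of degrees at most three and two, respectively.

**(A2)** $\Phi$ is continuous and nonnegative, and (P) has a feasible pair.

Any positive definite quadratic form in $(x,u)$ reduces to $f_0$ by linear changes of coordinates and a linear feedback. These operations preserve (A1) and commute with the discretization below.

Let $g_3$ and $G_2$ be the homogeneous parts of $g$ and $G$ of degrees three and two. As $h\to0$,

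$$
f^h(\xi,v):=h^{3/2}f(h^{-1/2}\xi,h^{-1/2}v)\ \longrightarrow\ f_3(\xi,v):=g_3(\xi)+G_2(\xi)v \tag{1}
$$

uniformly on bounded sets. There is $L>0$ such that

$$
\|f(x,u)\|\le L(1+\|x\|)^2(1+\|x\|+\|u\|),\qquad \|f_3(\xi,v)\|\le L\|\xi\|^2(\|\xi\|+\|v\|). \tag{2}
$$

Two further assumptions are used only where stated.

**(A3)** Either $\Phi\equiv0$, or $\Phi(x)\to\infty$ as $\|x\|\to\infty$.

**(A4)** $G_2(\xi)$ has rank $n$ for every $\xi\ne0$.

Assumption (A4) requires $m\ge n$ and is an open condition on the coefficients of $f$. All four assumptions hold for the scalar problem

$$
\text{(S)}\qquad \text{minimize }\ \frac12\int_0^1(x^2+u^2)\,dt\quad\text{subject to }\ \dot x=x^2u,\quad x(0)=x^0 .
$$

**Lemma 1.** *Suppose (A1) holds. If $\dot x=f(x,u)$ on an interval $I\subset[0,T]$ and $\int_I f_0(x,u)\,dt\le C$, then*
$$1+\|x(t)\|\le e^{3L(T+2C)}\,(1+\|x(t')\|)\qquad (t,t'\in I).$$
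*In particular, for fixed $f$, $T$, and $\Phi\ge0$, one has $V\to\infty$ as $\|x^0\|\to\infty$.*

*Proof.* By (2),
$$\Big|\frac{d}{dt}\log(1+\|x\|)\Big|\le L(1+\|x\|+\|u\|)^2\le 3L\,(1+2f_0(x,u)).$$
Integration gives the inequality. A feasible pair of cost at most $C$ has $\|x(t')\|^2\le 2C/T$ for some $t'$, so $\|x^0\|$ is bounded in terms of $C$. ∎

## 3. Runge–Kutta discretization of the optimal control problem

Consider an $s$-stage scheme with coefficients $A=(a_{ij})$ and weights $b=(b_i)$. Throughout the paper we assume, as in [6, 11], that

**(A5)** $b_i>0$ for all $i$, and $\sum_i b_i=1$.

Put $\underline b=\min_i b_i$ and $\bar a=\max\{1,\max_{i,j}|a_{ij}|\}$. With $h=T/N$ and $t_k=kh$, the scheme reads

$$
x_{ki}=x_k+h\sum_{j=1}^s a_{ij}f(x_{kj},u_{kj}),\qquad x_{k+1}=x_k+h\sum_{i=1}^s b_if(x_{ki},u_{ki}). \tag{3}
$$

The discretized problem, which is problem (DP1) of [11], is

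$$
\text{(DP)}\quad\begin{cases}\text{minimize}&\displaystyle \Phi(x_N)+J_N,\qquad J_N:=h\sum_{k=0}^{N-1}\sum_{i=1}^s b_if_0(x_{ki},u_{ki}),\\[1mm] \text{subject to}&\text{(3) and } x_0=x^0.\end{cases}
$$

Its infimum is $V_N$. A *minimizing sequence* is a sequence of feasible points, with $N\to\infty$, whose costs are $V_N+o(1)$.

We call the scheme *explicit* if $A$ is strictly lower triangular after a renumbering of the stages. The *adjoint* scheme has the same weights and the coefficients $a^*_{ij}=b_j-a_{ij}$. It describes (3) backward in time:

$$
x_{ki}=x_{k+1}-h\sum_j a^*_{ij}f(x_{kj},u_{kj}). \tag{4}
$$

A scheme and its adjoint have the same order [7, section II.8].

Multiplying states and controls by $h^{1/2}$ turns (3) into the scheme with unit step for $f^h$. By (1), the limiting equations are

$$
\xi_{ki}=\xi_k+\sum_j a_{ij}\kappa_{kj},\qquad \xi_{k+1}=\xi_k+\sum_i b_i\kappa_{ki},\qquad \kappa_{ki}=f_3(\xi_{ki},v_{ki}). \tag{5}
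$$

The cost of step $k$ becomes $\sum_i b_if_0(\xi_{ki},v_{ki})$, with no factor of $h$ left over.

**Definition.** An *excursion* is a solution of (5) for $k=0,\dots,M-1$, for some $M\ge1$, with $\xi_0=0$ and at least one $\xi_{ki}\neq0$. Its cost is the sum of the costs of its steps. A *loop* is an excursion with $\xi_M=0$. The *loop cost* $E$ is the infimum of the costs of all loops, with $E=\infty$ if there are none.

Thus $E$ depends only on the scheme and on $f_3$. We first record a discrete counterpart of Lemma 1.

**Lemma 2.** *Let $\sigma\in\{0,1\}$, $X_i=x+\sum_j a_{ij}K_j$, and $x^+=x+\sum_i b_iK_i$. Suppose that $\|K_i\|\le d_i(\sigma+\|X_i\|)$, where $d_i\ge0$ and $d:=\sum_i d_i\le 1/(4\bar a)$. Then every $z\in\{X_1,\dots,X_s,x^+\}$ satisfies*
$$e^{-4\bar ad}(\sigma+\|x\|)\le\sigma+\|z\|\le e^{4\bar ad}(\sigma+\|x\|).$$

*Proof.* The number $\mu=\max_i(\sigma+\|X_i\|)$ satisfies $\mu\le\sigma+\|x\|+\bar ad\mu$, so $\mu\le2(\sigma+\|x\|)$. Hence $\|z-x\|\le 2\bar ad(\sigma+\|x\|)$. Now use $e^{-2t}\le1-t$ and $1+t\le e^{2t}$ with $t=2\bar ad\le\frac12$. ∎

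**Lemma 3.** *Suppose (A1) holds, and let $\varepsilon=\underline b/(12\bar aL)$.*

(a) *Every excursion costs more than $\varepsilon$.*

(b) *If a solution of (5) on a half-line of integers has finite total cost, then $\xi_k=\xi_{ki}=0$ for all sufficiently large $|k|$.*

*Proof.* By (2), $\|\kappa_{ki}\|\le d_{ki}\|\xi_{ki}\|$ with $d_{ki}=3Lf_0(\xi_{ki},v_{ki})$. Therefore Lemma 2, with $\sigma=0$, applies to every step of cost at most $\varepsilon$. If such a step starts at zero, its stage vectors and its end point are zero. This proves (a).

In (b), all steps with $|k|$ large cost at most $\varepsilon$, and $\sum d_{ki}<\infty$. By Lemma 2, all the numbers $\|\xi_k\|$ and $\|\xi_{ki}\|$ on this tail are within a fixed factor of one another. Since the cost is finite, $\xi_{ki}\to0$ as $|k|\to\infty$. Hence they all vanish. ∎

**Lemma 4.** *Suppose (A1) holds.*

(a) *An explicit scheme has no excursions. A scheme with an explicit adjoint has no loops.*

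(b) *If the scheme is not explicit, there is $\alpha\in\mathbb R^s$ such that $b^T\alpha=1$ and $(A\alpha)_i\neq0$ whenever $\alpha_i\ne0$.*

(c) *If (A4) holds and neither the scheme nor its adjoint is explicit, then $E<\infty$.*

*Proof.* (a) Since $f_3(0,v)=0$, induction over the stages and steps of an explicit scheme shows that $\xi_0=0$ forces all stage vectors to vanish. For an explicit adjoint, use (4) and argue backward from $\xi_M=0$.

(b) Form the directed graph with an edge $i\to j$ whenever $a_{ij}\ne0$. As the scheme is not explicit, this graph has a cycle, possibly of length one. Let $S$ be the vertex set of a shortest cycle. For each $i\in S$ there is exactly one $j\in S$ with $a_{ij}\neq0$, since a further edge would produce a shorter cycle. Take $\alpha$ to be the indicator vector of $S$ divided by $\sum_{i\in S}b_i$.

(c) Let $\alpha$ and $\alpha^*$ be given by (b) for the scheme and its adjoint, and fix $w\in\mathbb R^n\setminus\{0\}$. Put $\xi_0=0$, $\xi_1=w$, $\xi_2=0$, and

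$$
\kappa_{0i}=\alpha_iw,\quad \xi_{0i}=(A\alpha)_iw,\qquad \kappa_{1i}=-\alpha_i^*w,\quad \xi_{1i}=(A^*\alpha^*)_iw. \tag{6}
$$

The first two equations in (5) hold. Where $\xi_{ki}=0$ we have $\kappa_{ki}=0$, and we take $v_{ki}=0$. Elsewhere (A4) allows the third equation to be solved for $v_{ki}$. ∎

## 4. Convergence of global minimizers

We now describe the limit problem. A *broken process* consists of a finite set $Z\subset[0,T]$, a control $u\in L^2$, a function $x$, and a terminal state $z\in\mathbb R^n$. On each component of $[0,T]\setminus Z$, the function $x$ is a $W^{1,2}$ solution of $\dot x=f(x,u)$. We require $x(0)=x^0$ if $0\notin Z$, and $z=x(T)$ if $T\notin Z$. Nothing is required across the points of $Z$. The limit problem is

$$
\text{(BP)}\qquad\text{minimize }\ \Phi(z)+\int_0^Tf_0(x,u)\,dt+E\,|Z|\quad\text{over all broken processes},
$$

where $|Z|$ is the number of points of $Z$ and $\infty\cdot0=0$. Its infimum $W$ satisfies $\min\{V,E\}\le W\le V$.

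To compare (DP) with (BP), divide each $[t_k,t_{k+1}]$ into consecutive intervals of lengths $hb_1,\dots,hb_s$. On the $i$th of them, put $\bar x_h=x_{ki}$ and $u_h=u_{ki}$. Then $J_N=\int_0^Tf_0(\bar x_h,u_h)\,dt$.

**Lemma 5.** *Suppose (A1) holds. Take feasible points of (DP) with $N\to\infty$ and $J_N\le C$. Along a subsequence, there are $Z$, $x$, $u$ as in the definition of a broken process, and for each $\tau\in Z$ an excursion of cost $E_\tau$, with the following properties.*

(a) *$\bar x_h\to x$ uniformly on compact subsets of $[0,T]\setminus Z$, and $u_h\to u$ weakly in $L^2$. If $T\notin Z$, then $x_N\to x(T)$.*

(b) *$\liminf J_N\ge\int_0^Tf_0(x,u)\,dt+\sum_{\tau\in Z}E_\tau$.*

(c) *The excursion at $\tau$ is a loop if $\tau<T$, or if the terminal states $x_N$ are bounded.*

(d) *$Z$ is empty if $\max_{k,i}\|x_{ki}\|=o(h^{-1/2})$.*

*Proof.* Call $\tau$ a *concentration time* of a subsequence if there are indices $k_N$ with
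$$k_Nh\to\tau,\qquad \liminf\, h^{1/2}\max_i\|x_{k_N,i}\|>0.$$

*Step 1: a concentration time produces an excursion.* We may assume that each of $k_N$ and $N-k_N$ is constant or tends to infinity. Multiply all states and controls by $h^{1/2}$, and shift the step index by $k_N$. The rescaled stage vectors and controls are bounded, because $J_N\le C$. By (1) and the stage equations, so are the rescaled states at the mesh points. A diagonal subsequence converges to a solution of (5) on an interval of integers. Its cost is at most $C$, and its step $0$ has a nonzero stage vector.

If $k_N$ is constant, this solution starts at $\lim h^{1/2}x^0=0$. Otherwise its states vanish far to the left, by Lemma 3(b). Likewise, they vanish far to the right if $N-k_N\to\infty$. If $N-k_N$ is constant, then $\tau=T$ and the solution ends at $\lim h^{1/2}x_N$. Removing the vanishing tails leaves an excursion satisfying (c). Its cost $E_\tau$ is the limit of the contributions to $J_N$ of a block of steps around $k_N$, with a fixed number of steps in the block.

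*Step 2: there are finitely many such times.* Whenever a further subsequence has a new concentration time, pass to it and repeat Step 1. Blocks belonging to distinct times are eventually disjoint, and each $E_\tau$ exceeds $\varepsilon$. The procedure therefore stops after at most $C/\varepsilon$ rounds. Let $Z$ be the set of times obtained. Then (d) holds, and for every compact $I\subset[0,T]\setminus Z$,

$$
h^{1/2}\max\{\|x_{ki}\|:\ [t_k,t_{k+1}]\cap I\neq\emptyset\}\to0 . \tag{7}
$$

*Step 3: the states are bounded away from $Z$.* Let $I\subset[0,T]\setminus Z$ be a compact interval of positive length, and consider the steps meeting $I$. By (2), $h\|f(x_{ki},u_{ki})\|\le d_{ki}(1+\|x_{ki}\|)$, where
$$d_{ki}=Lh(1+\|x_{ki}\|)(1+\|x_{ki}\|+\|u_{ki}\|).$$
We have $\sum_{k,i}d_{ki}\le3L(T+2C)/\underline b$. Also $\max d_{ki}\to0$, by (7) and the boundedness of $h^{1/2}u_{ki}$.

For large $N$, Lemma 2 with $\sigma=1$ shows that all the numbers $1+\|x_k\|$ and $1+\|x_{ki}\|$ on these steps are within a fixed factor of one another. The smallest is bounded, since $\int_I\|\bar x_h\|^2dt\le2C$. Hence all are bounded.

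*Step 4: passage to the limit.* The function
$$x_h(t)=x^0+\int_0^tf(\bar x_h,u_h)\,dt'$$
equals $x_k$ at $t_k$. By Step 3, it is bounded in $W^{1,2}(I)$ and differs from $\bar x_h$ by $O(h^{1/2})$ on $I$. Exhausting $[0,T]\setminus Z$ by such intervals and taking a diagonal subsequence gives (a), with $x(0)=x^0$ if $0\notin Z$. Since $f$ is affine in $u$, the limit solves $\dot x=f(x,u)$.

A compact subset of $[0,T]\setminus Z$ is eventually disjoint from the blocks of Step 1. Weak lower semicontinuity on such subsets gives (b). Finally, Lemma 1 shows that $x$ is bounded, and hence in $W^{1,2}$, on each component of $[0,T]\setminus Z$. ∎

**Lemma 6.** *For a cubic problem, $\limsup V_N\le V$. If (A4) holds, then $\limsup V_N\le W$.*

*Proof.* Consider a solution of $\dot x=f(x,u)$ on a compact interval. The solution depends continuously on $u\in L^2$. We may therefore take $u$ continuous, keeping the initial point and changing the cost and the end point arbitrarily little.

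Put $u_{ki}=u(t_k)$. For small $h$, the contraction principle gives stage vectors within $O(h)$ of $x_k$, uniformly for $x_k$ in a bounded set. For this choice,
$$x_{k+1}=x_k+hf(x_k,u(t_k))+O(h^2).$$
As for Euler's method, the states converge uniformly and the costs converge. This proves the first assertion.

For the second assertion we may assume $E<\infty$. Fix a loop with $M$ steps and cost $E'$. Index its stages by $p=(k,i)$, and write $b_p=b_i$. Call $p$ *active* if $\xi_p\ne0$. At an inactive stage $\kappa_p=0$, and we may take $v_p=0$ without increasing the cost. Eliminating the mesh values from (5) gives
$$\xi_p=\sum_q\hat a_{pq}\kappa_q,\qquad \sum_pb_p\kappa_p=0.$$
Here, for $q=(l,j)$, the coefficient $\hat a_{pq}$ equals $b_j$ if $l<k$, equals $a_{ij}$ if $l=k$, and is zero if $l>k$.

We claim that any two points $y,y'$ of a bounded set can be joined by $M$ steps of (3) at cost $E'+o(1)$, uniformly in $y,y'$. It suffices to solve

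$$
X_p=y+h^{-1/2}\xi_p+\sum_q\hat a_{pq}\delta_q,\qquad hf(X_p,U_p)=h^{-1/2}\kappa_p+\delta_p,\qquad\sum_pb_p\delta_p=y'-y \tag{8}
$$

with $h^{1/2}(X_p,U_p)\to(\xi_p,v_p)$.

Choose one active index $p_0$, and determine $\delta_{p_0}$ from the last equation. Put $\delta_p=0$ at the other active indices. At the inactive indices put $U_p=0$, so that the equations there read $\delta_p=hf(X_p,0)$. While the inactive $\delta_p$ range over the unit ball, the inactive $X_p$ are bounded independently of $h$. Brouwer's theorem gives a solution for small $h$.

At an active index put $U_p=h^{-1/2}v$. The remaining equation is
$$f^h(h^{1/2}X_p,v)=\kappa_p+h^{1/2}\delta_p .$$
It is affine in $v$, its matrix tends to $G_2(\xi_p)$, and its residual at $v_p$ tends to zero. By (A4) it has a solution $v\to v_p$. This proves the claim.

Now take a broken process with $|Z|=r$. It has $r+1$ arcs, where the first is the single point $x^0$ if $0\in Z$, and the last is the single point $z$ if $T\in Z$. Make the control continuous on each arc as above; the arc can then be continued slightly. Distribute $N-rM$ steps among the arcs of positive length so that their durations converge to those lengths. Discretize each arc from its own initial point, and join consecutive arcs by the claim. The resulting cost tends to that of the modified process, with $E'$ in place of $E$. Letting the modification tend to zero and $E'$ tend to $E$ completes the proof. ∎

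**Theorem 1.** *Let (P) be a cubic problem.*

(a) *If there are no excursions, then $V_N\to V$.*

(b) *If (A3) holds, then*
$$\min\{V,E\}\le W\le\liminf V_N\le\limsup V_N\le V.$$

*In case (a), and in case (b) when $V<E$, every minimizing sequence has a subsequence along which $\bar x_h\to x$ uniformly and $u_h\to u$ in $L^2$, where $(x,u)$ is a global solution of (P).*

*Proof.* By Lemma 6, a minimizing sequence has bounded cost. Apply Lemma 5 to an arbitrary subsequence. If $Z$ is empty, the limit is feasible for (P), and
$$V\le\Phi(x(T))+\int_0^Tf_0(x,u)\,dt\le\liminf V_N\le\limsup V_N\le V$$
along the extracted subsequence. The limit is then optimal. Moreover $\|u_h\|_{L^2}\to\|u\|_{L^2}$, so the controls converge strongly. This settles case (a).

Suppose (A3) holds. If $\Phi$ is coercive, we may assume $x_N\to z$, and all the excursions in Lemma 5 are loops. If $\Phi\equiv0$, delete $T$ from $Z$ when it is present, and put $z=\lim_{t\uparrow T}x(t)$. In both cases we obtain a broken process satisfying

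$$
\liminf V_N\ \ge\ \Phi(z)+\int_0^Tf_0(x,u)\,dt+E|Z|\ \ge\ W . \tag{9}
$$

If $T$ was deleted, the first inequality holds with an extra $\varepsilon$ on its right side. As the subsequence was arbitrary, (b) follows.

If $V<E$, then $W=V$. A point remaining in $Z$, or a deletion of $T$, would now give $\liminf V_N>V$. Hence the original set $Z$ is empty, and the first paragraph applies. ∎

**Corollary 1.** *For a cubic problem and any scheme satisfying (A5), the optimal values converge to $V$ in each of the following cases.*

(a) *$f$ has total degree at most two.*

(b) *The constraints $\|x_{ki}\|\le R_N$ are added to (DP), where $R_N\to\infty$ and $R_N=o(N^{1/2})$.*

*Proof.* In (a), $f_3=0$ and there are no excursions. In (b), the points constructed for the first assertion of Lemma 6 eventually satisfy the added constraints. Lemma 5(d) gives $Z=\emptyset$, and the proof of Theorem 1(a) applies. ∎

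**Theorem 2.** *Suppose (A1)–(A5) hold. Then $V_N\to W$. Every minimizing sequence has a subsequence converging, in the sense of Lemma 5(a), to a solution of (BP). If also $f(0,0)=0$ and $\Phi(0)=0$, then*

$$
\lim_{N\to\infty}V_N=\min\{V,E\}. \tag{10}
$$

*Proof.* Theorem 1(b) and Lemma 6 give $V_N\to W$. Equality then holds throughout (9), so $T$ was not deleted and the broken process is optimal. Under the last hypotheses, the process with $Z=\{0\}$, $x\equiv0$, $u\equiv0$, and $z=0$ costs $E$. Hence $W=\min\{V,E\}$. ∎

We can now answer the question of the introduction.

**Theorem 3.** *For a scheme satisfying (A5), the following are equivalent.*

(a) *$V_N\to V$ for every cubic problem satisfying (A3).*

(b) *$V_N\to V$ for problem (S), for every $x^0$.*

(c) *The scheme or its adjoint is explicit.*

*Proof.* Clearly (a) implies (b). If (c) holds, then $E=\infty$ by Lemma 4(a), and Theorem 1(b) gives (a). If (c) fails, the loop cost of (S) is finite by Lemma 4(c), and it does not depend on $x^0$. By Lemma 1, $V>E$ for large $|x^0|$. Then (10) gives $V_N\to E<V$, so (b) fails. ∎

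**Corollary 2.** *A scheme satisfying (A5) and the equivalent conditions of Theorem 3 has order at most four. The classical fourth-order scheme attains this bound.*

*Proof.* Passing to the adjoint if necessary, assume that $A$ is strictly lower triangular. We recall the classical argument (see [12]). Put $c_i=\sum_ja_{ij}$. Three of the conditions for order five give
$$\sum_ib_i\Big((Ac)_i-\tfrac12c_i^2\Big)^2=\frac1{20}-\frac1{10}+\frac1{20}=0 .$$
Thus $(Ac)_i=c_i^2/2$ for all $i$. Since $b^Tc=\frac12$, there is a first index $i$ with $c_i\ne0$. At that index $(Ac)_i=0$, a contradiction. The classical scheme is explicit and has positive weights. ∎

*Remark 1.* Degree three is the borderline. Below it, all schemes converge by Corollary 1(a). Above it, a jump can be free in the limit. Replace the dynamics of (S) by $\dot x=x^3u$, and suppose that neither the scheme nor its adjoint is explicit. As in (6), pass from $x^0$ to $w=h^{-1/3}$ and then to $0$, choosing the stage controls so that $hf$ equals $\alpha_i(w-x^0)$ in the first step and $-\alpha_i^*w$ in the second. All states and controls are $O(h^{-1/3})$. Hence $V_N=O(h^{1/3})$, although $V>0$ whenever $x^0\neq0$.

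We turn to general terminal costs and to the IR method. Let $\mathbf x$ collect the mesh and stage values of the state, and let $\mathbf u$ collect the stage controls. Let $\ell(\mathbf x,\mathbf u)$ be the vector of residuals of (3) and of $x_0=x^0$. We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the sum and the maximum of the Euclidean norms of the blocks. Consider the estimate

$$
\|\mathbf y-\mathbf x\|_\infty\le K\,\|\ell(\mathbf y,\mathbf u)-\ell(\mathbf x,\mathbf u)\|_1 . \tag{11}
$$

If $\|\ell(\mathbf y,\mathbf u)\|_1\le\|\ell(\mathbf x,\mathbf u)\|_1$, it gives $\|\mathbf y-\mathbf x\|_\infty\le2K\|\ell(\mathbf x,\mathbf u)\|_1$. This is the feasibility phase condition established locally in [11, Lemma 2].

**Theorem 4.** *For a scheme satisfying (A5), the following are equivalent.*

(a) *$V_N\to V$ for every cubic problem.*

(b) *For every cubic problem and every $C>0$, there is $K$ such that, for all large $N$, (11) holds whenever $(\mathbf x,\mathbf u)$ and $(\mathbf y,\mathbf u)$ both have $J_N\le C$.*

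(c) *The scheme is explicit.*

*Proof.* Suppose (c) holds. Then (a) follows from Lemma 4(a) and Theorem 1(a). To prove (b), list the state unknowns in the order $x_0,x_{01},\dots,x_{0s},x_1,\dots$. Each equals $x^0$, plus a signed sum of distinct residuals, plus a combination of the terms $hf(x_{ki},u_{ki})$ at earlier stages. The coefficients in this combination have modulus at most $\bar a$. By (A1), there is $L'$ with
$$\|f(y,u)-f(x,u)\|\le L'(1+\|x\|^2+\|y\|^2+\|u\|^2)\|y-x\| .$$
Subtracting the two representations and applying the discrete Gronwall inequality gives (11), with $K=\exp(\bar aL'(T+4C)/\underline b)$.

Suppose (c) fails, and take $\alpha$ from Lemma 4(b). Let $n=m=2$, $f(x,u)=\|x\|^2u$, $x^0=0$, and $\Phi(x)=(x^{(1)}-R)^2$, where $x^{(1)}$ is the first coordinate. Every control produces $x\equiv0$, so $V=R^2$.

In (DP), keep all states and controls zero until the last step. With $w=(R,h^{-1/2})$, put
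$$x_{N-1,i}=(A\alpha)_iw,\qquad x_N=w,\qquad u_{N-1,i}=\frac{\alpha_i\,w}{h\,(A\alpha)_i^2\,\|w\|^2},$$
where the control is taken to be zero if $\alpha_i=0$. Then $hf(x_{N-1,i},u_{N-1,i})=\alpha_iw$, so this point is feasible. Its terminal cost is zero. Since $h\|w\|^2\to1$, its running cost has a finite limit independent of $R$. Thus (a) fails for large $R$.

The zero trajectory is feasible with the same controls and has a smaller running cost. For these two trajectories the right side of (11) vanishes and the left side does not. Thus (b) fails as well. ∎

## 5. Example applications

### 5.1. The van der Pol system

The test problem of [11] is a cubic problem with
$$f(x,u)=\Big(x^{(2)},\ -x^{(1)}-\big((x^{(1)})^2-1\big)x^{(2)}+u\Big),\qquad f_3(\xi,v)=\big(0,\,-(\xi^{(1)})^2\xi^{(2)}\big).$$
Along a solution of (5) starting at zero, the first coordinate of every stage vector vanishes. Hence $f_3$ vanishes at every stage, and there are no excursions. By Theorem 1(a), the optimal values converge, and minimizing sequences converge along subsequences to global solutions. This holds for every scheme satisfying (A5), including the Gauss–Legendre scheme used in [11].

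### 5.2. A scalar problem

Consider (S) with $x^0>0$. The state stays positive. The substitution $y=1/x$ gives $\dot y=-u$ and turns the cost into the strictly convex functional $\frac12\int_0^1(y^{-2}+\dot y^2)\,dt$. The optimality conditions $\ddot y=-y^{-3}$, $\dot y(1)=0$ have the solution
$$y(t)^2=\frac1\rho-\rho(1-t)^2,\qquad\text{where }\rho\in(0,1),\quad \frac{\rho}{1-\rho^2}=(x^0)^2 .$$
Since $\dot y^2=y^{-2}-\rho$, we obtain

$$
V=\operatorname{artanh}\rho-\frac\rho2=\log\frac{x^0(1+\rho)}{\sqrt\rho}-\frac\rho2>\log(2x^0)-\frac12 . \tag{12}
$$

The solution is unique and smooth. The second variation is $\int_0^1(\delta u^2+3y^{-4}\delta y^2)\,dt$, so the coercivity condition of [6, 11] holds.

Recall that a scheme is *symmetric* if it coincides with its adjoint after a renumbering of the stages.

**Proposition 1.** *For problem (S), a symmetric scheme satisfying (A5), and any $j$ with $a_{jj}\ne0$,*

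$$
E\le\frac{2}{a_{jj}^2}\Big(b_j\sum_ib_ia_{ij}^2\Big)^{1/2}. \tag{13}
$$

*Moreover, $E=4$ for the midpoint rule, $E=2$ for the trapezoidal rule, and $E<8$ for every Gauss–Legendre scheme.*

*Proof.* Put $Q_j=\sum_ib_ia_{ij}^2$. In (6), take $\alpha=e_j/b_j$, where $e_j$ is the $j$th unit vector, and let $\alpha^*$ be its renumbered copy. Each of the two steps costs
$$\frac12\left(\frac{w^2Q_j}{b_j^2}+\frac{b_j^3}{a_{jj}^4w^2}\right).$$
Minimizing over $w$ gives (13). The bound equals $4$ for the midpoint rule and $2$ for the trapezoidal rule.

For the reverse inequalities, consider the first and the last steps of a loop that contain a nonzero stage value. The first starts at zero and the last ends at zero. For the midpoint rule, the stage value $\xi\neq0$ of the first step satisfies $\xi=\xi^2v/2$. Its cost is therefore at least $|\xi v|=2$. It ends at $2\xi\ne0$, so the last step is a different one, and by (4) it also costs at least $2$. For the trapezoidal rule, the same equation holds at the second stage, which has weight $\frac12$, and the step ends at $\xi\neq0$. Each of the two steps then costs at least $1$.

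Gauss–Legendre schemes are symmetric and satisfy the simplifying condition $D(s)$ [8, section IV.5]:
$$\sum_ib_i\varphi(c_i)a_{ij}=b_j\int_{c_j}^1\varphi(t)\,dt\qquad\text{for polynomials with }\deg\varphi<s .$$
Let $c_s$ be the largest node, and choose $\varphi$ with $\varphi(c_i)=a_{is}$. Exactness of the quadrature gives $Q_s=\int_0^1\varphi^2dt$. The identity and the Cauchy–Schwarz inequality then give $Q_s\le b_s^2(1-c_s)$.

The Lagrange polynomial $l_s$ of the node $c_s$ is at least one on $[c_s,1]$, so $b_s=\int_0^1l_s^2\,dt>1-c_s$. Taking $\varphi=l_s$ in the identity gives $a_{ss}=b_s/2$. Now (13) yields $E\le8\sqrt{(1-c_s)/b_s}<8$. ∎

By (10) and (12), for $x^0\ge2500$ the optimal values of *every* Gauss–Legendre discretization of (S) converge to a number smaller than $V$. Table 1 covers the schemes listed in [11, Appendix A], for which $x^0=100$ already suffices. Its entries follow from Theorem 3, (10), and Proposition 1 with $j=s$.

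**Table 1.** *Limits of the discrete optimal values for (S) with $x^0=100$, where $V=4.798\ldots$*

| Scheme | Order | $\lim V_N$ |
|---|---|---|
| Explicit and implicit Euler | 1 | $V$ |
| Midpoint | 2 | $4$ |
| Trapezoidal | 2 | $2$ |
| Gauss–Legendre, two stages | 4 | $\le4.05$ |
| Lobatto IIIA, three stages | 4 | $\le2.24$ |
| Gauss–Legendre, three stages | 6 | $\le4.10$ |
| Lobatto IIIA, four stages | 6 | $\le2.53$ |

The local theory of [6, 11] applies to this problem, and is not contradicted. For the schemes in the last six rows, the local minimizers that it describes are not global on fine meshes.

### 5.3. Systems with an additive control

The loops above use large controls. The next theorem shows that the stage equations alone can produce the gap.

**Theorem 5.** *Consider a collocation scheme satisfying (A5), with nodes $0\le c_1<\dots<c_s\le1$. Suppose that $s\ge3$, or that all nodes lie in $(0,1)$. Then there is a cubic problem with $\Phi\equiv0$ and $f(x,u)=g(x)+u$ for which (DP) has feasible points with all controls zero and with costs tending to a limit smaller than $V$.*

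*Proof.* A continuous piecewise polynomial of degree at most $s$ that satisfies the differential equation at the collocation times yields a solution of (3) [7, section II.7]. We construct such a curve on three steps, and then fit $g$ to it.

Let $P$ be the set of times $k+c_i$, $k=0,1,2$, that lie in $(0,3)$. Call a continuous function $\varphi$ on $[0,3]$ *admissible* if it has the following properties:

- It is a polynomial of degree at most $s$ on each unit interval, and $\varphi(0)=\varphi(3)=0$.
- If $c_1=0$, then $\varphi'(0)=0$. If $c_s=1$, then $\varphi'(3)=0$.
- If both $c_1=0$ and $c_s=1$, then $\varphi$ is continuously differentiable.

The slope at a collocation time is taken from a step for which that time is a node. It is thus unambiguous.

We claim that there is $\omega\in\mathbb R^P$, with at least three nonzero entries, such that every vector orthogonal to $\omega$ is the restriction to $P$ of an admissible function. There are three cases.

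(i) *All nodes are interior.* Starting from $\varphi(0)=0$, the values on $P$ determine $\varphi$ step by step through Lagrange interpolation. The remaining condition $\varphi(3)=0$ defines $\omega$. No Lagrange polynomial for the points $0,c_1,\dots,c_s$ vanishes at $1$, so all $3s$ entries of $\omega$ are nonzero.

(ii) *Exactly one end point is a node.* By reflection, assume $c_1>0$ and $c_s=1$. Interpolate as before, with $\varphi(3)=0$. The remaining condition $\varphi'(3)=0$ defines $\omega$. Its entries at the $s\ge3$ points $2,2+c_1,\dots,2+c_{s-1}$ are nonzero, since their Lagrange polynomials have simple zeros at $3$.

(iii) *Both end points are nodes.* On each step, interpolate the $s$ values and the slope inherited at the left end, with $\varphi(0)=\varphi'(0)=\varphi(3)=0$. Again $\varphi'(3)=0$ defines $\omega$. On $[0,1]$, the Hermite polynomials for the initial slope and for the value at $c_2$ are nonzero multiples of $\prod_j(t-c_j)$ and $t^2\prod_{j\ge3}(t-c_j)$. Both have simple zeros at $1$. Hence the entries of $\omega$ at $c_2$, $1+c_2$, and $2+c_2$ are nonzero.

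This proves the claim. For each $p\in P$, choose distinct $p',p''\ne p$ in the support of $\omega$. The claim provides admissible functions $\varphi_p$ and $\psi_p$ that equal one at $p$, and whose restrictions to $P$ are supported in $\{p,p'\}$ and $\{p,p''\}$, respectively. On $P$, both $\varphi_p\psi_p$ and $\varphi_p^2\psi_p$ equal the indicator of $p$. Put $\gamma=(\varphi_p,\psi_p)_{p\in P}$.

Let $\eta(t)=1-t/3$ in case (i), and $\eta(t)=(1-t/3)^2(1+2t/3)$ otherwise. Then $\eta(0)=1$, $\eta(3)=0$, and $\eta>0$ on $P$. For a state $x=(w,y)$, with $w=(w_p,\tilde w_p)_{p\in P}$ and $y\in\mathbb R$, define the homogeneous cubic field
$$g(w,y)=\left(\sum_{p\in P}w_p^2\tilde w_p\,\gamma'(p),\ \ y\sum_{p\in P}w_p\tilde w_p\,\frac{\eta'(p)}{\eta(p)}\right).$$

For $R>0$, the curve
$$x(t)=\big(h^{-1/2}\gamma(t/h),\ R\,\eta(t/h)\big),\qquad0\le t\le3h,$$
satisfies $\dot x=g(x)$ at every $t\in hP$. It also does so at $0$ and $3h$ when these are collocation times of the three steps, because both sides vanish there. It joins $x^0=(0,R)$ to the origin.

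Continued by zero, this curve gives a feasible point of (DP) with zero controls and cost
$$\frac12\sum_{k=0}^2\sum_ib_i\|\gamma(k+c_i)\|^2+O(hR^2).$$
The limit does not depend on $R$. Problem (P) is feasible, since a constant control holds the state at $x^0$. By Lemma 1, $V$ exceeds this limit for large $R$. ∎

*Remark 2.* The gap in Theorem 5 survives any control constraint that admits zero, since such a constraint can only increase $V$. It also survives any parametrization of the stage controls that contains the zero control, such as piecewise constant controls.

## 6. Conclusion

For cubic problems, the accuracy of a Runge–Kutta scheme near the solution does not determine whether its global optimal values are correct. Among schemes with positive weights, correctness for all problems with a zero or coercive terminal cost requires the scheme or its adjoint to be explicit, and so limits the order to four. Schemes of higher order remain reliable for such a problem when its value is below the loop cost. They are also reliable when there are no excursions, as for the van der Pol system, or when the stage vectors are bounded as in Corollary 1(b).

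Without (A4), we have only the bounds of Theorem 1(b). A loop may then connect only certain pairs of states, so the price of a jump should depend on its end points. We have not determined the limit problem in that case.
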